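# SketchySGD: A Short Convergence Proof and the Cost of Updating the Preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Frangella, Rathore, Zhao, and Udell for SketchySGD, a stochastic gradient method preconditioned by a sketch of a subsampled Hessian. The optimization argument uses a counting identity for minibatches, the scalar inequality $y^2\le cy$ on $[0,c]$, and a telescoping sum. It needs no change of variables, no imported expected smoothness result, and no union bound over stages. It yields the original learning rate and iteration count, constants included, whenever the preconditioner is held fixed within each averaging stage. The original statement also permits updates inside a stage. In that generality it cannot be proved: we give a two-dimensional counterexample for every finite update frequency. For arbitrary update schedules, we prove the same conclusion with a smaller learning rate and longer stages.

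## 1. Introduction

Stochastic gradient methods have cheap iterations, but on ill-conditioned problems they need many of them. SketchySGD [4] addresses this difficulty by preconditioning each minibatch gradient with a low-rank approximation to a minibatch Hessian. Its main guarantee [4, Theorem 4.15] bounds the number of iterations needed to reach expected suboptimality $\epsilon$ on a smooth, strongly convex finite sum, for any gradient batch size. (All references to [4] are to the arXiv version.)

The original proof has several layers. It passes to preconditioned coordinates, imports the expected smoothness theory of minibatch SGD, and translates the result back. It controls the preconditioners through an imported Nyström error bound and a union bound over the whole run.

Most of this can be avoided. We write each gradient difference as an averaged Hessian applied to $w-w_\star$. The second moment of the stochastic gradient is then bounded in a few lines by $\langle\nabla f(w),w-w_\star\rangle$, the same quantity that measures the progress of a step. Each stage halves the error up to an additive term, and this contraction absorbs a constant probability of drawing a poor preconditioner.

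One restriction is necessary. The proof in [4] cancels $\|w_{k+1}-w_\star\|_{P_k}^2$ against $\|w_{k+1}-w_\star\|_{P_{k+1}}^2$, which is unjustified when the preconditioner changes. We prove the theorem with its stated constants when no change occurs inside a stage, and we show that it is false without this restriction.

### 1.1. SketchySGD

The problem is to minimize
$$f(w)=\frac1n\sum_{i=1}^n f_i(w),\qquad w\in\mathbb R^p,\quad n\ge2 .$$
The method [4, Algorithm 4.1] starts from $\hat w^{(0)}$ and runs $s\ge1$ stages of $m\ge 1$ steps. Stage $t$ sets $w_0=\hat w^{(t-1)}$ and computes
$$w_{k+1}=w_k-\eta P_k^{-1}g_{B_k}(w_k)\quad(0\le k<m),\qquad \hat w^{(t)}=\frac1m\sum_{k=0}^{m-1}w_k. \tag{1.1}$$
Here $P_k$ is the current preconditioner and $g_{B_k}$ is the gradient on a fresh minibatch of size $b_g$.

**Contributions.**

1. We give a short proof of the strongly convex guarantee (Theorem 4.8) and its convex companion (Theorem 4.7) for preconditioners that are fixed within stages.
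2. We show that the Hessian batch size and the rank can then be chosen independently of the length of the run.
3. We show that both guarantees can fail under updates inside a stage (Proposition 4.9), and we prove a strongly convex guarantee for every schedule (Theorem 4.10).

### 1.2. Roadmap

Section 2 specifies the preconditioner, and Section 3 discusses earlier arguments. Section 4 contains the results, with the main proof in Sections 4.3 and 4.6. Appendix A verifies the quality of the preconditioner and treats updates inside a stage. No result of [4] is used in any proof.

### 1.3. Notation

We write $g_i,H_i$ for the gradient and Hessian of $f_i$, and $g,H$ for those of $f$. Batches are sampled uniformly without replacement, and a subscript $B$ or $S$ denotes the average over that batch. The Loewner order is $\preceq$. For $A\succeq0$, set
$$\|x\|_A^2=x^TAx,\qquad A^\rho=A+\rho I,\qquad d^\rho_{\rm eff}(A)=\operatorname{tr}\big(A(A+\rho I)^{-1}\big).$$
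Given a minimizer $w_\star$, define
$$\Delta(w)=f(w)-f(w_\star),\qquad D(w)=\langle g(w),w-w_\star\rangle .$$
Convexity gives $D\ge\Delta\ge0$. Logarithms are natural.

## 2. SketchySGD: preconditioner and update schedule

**Randomized low-rank approximation.** Fix $\rho>0$. To build a preconditioner at the current iterate $z$, the method draws a batch $S$ of size $b_h$ and a standard Gaussian matrix $\Omega\in\mathbb R^{p\times r}$. With $H_S=H_S(z)$, it sets
$$P=\hat H_S+\rho I,\qquad \hat H_S=H_S\Omega(\Omega^TH_S\Omega)^\dagger\Omega^TH_S .$$
Orthonormalizing $\Omega$, as in [4], does not change $\hat H_S$.

**Update schedule.** The text of [4] rebuilds the preconditioner every $u$ iterations, while its pseudocode rebuilds it at step $k$ of stage $t$ when $u$ divides $tk$. Our results apply under either convention.

We call a schedule *stagewise* if it rebuilds only at steps with $k=0$. This includes $u=\infty$. It also includes every multiple $u$ of $m$ under the first convention, and every $u\ge sm$ under the second.

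## 3. Comparison to previous work

**SGD in a fixed metric.** The shortest analyses we know are those of Gower et al. [7], Stich [15], and Garrigos and Gower [5]. Our telescoping step is the standard one, also used in [4], and the minibatch count (4.6) is the one underlying [7]. These analyses bound the second moment by $\Delta$, either as an assumption or through the inequality that bounds gradient differences by Bregman divergences. We bound it by $D$, directly in the preconditioned norm, using the classical device of averaged Hessians (see Polyak [12]). Table 1 summarizes the differences from [4].

| Step | Proof in [4] | Present proof |
|---|---|---|
| Second moment | Change of variables, a general dual-norm proposition, and results of [7] | Direct computation (Lemma 4.6) |
| Poor preconditioners | Union bound over the run | Absorbed by the contraction |
| Nyström error | Quoted from [17, Lemma A.7] | A one-line Gaussian width estimate and Gordon's theorem |
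| Hessian subsampling | Matrix Bernstein inequality | Same method |

*Table 1. Ingredients of the two proofs.*

**Randomized approximation.** Our subsampling bound follows Minsker's intrinsic dimension argument [11]. Our Nyström bound applies Gordon's escape theorem [6] to an ellipsoid. Random sections of ellipsoids were studied with closely related tools by Hinrichs et al. [9].

**Changing metrics.** Reddi, Kale, and Kumar [13] showed that changes of metric invalidate the original convergence argument for Adam. An and Huo [1] study how fast a preconditioner should stabilize to preserve the central limit theorem for averaged SGD. Our counterexample uses exact regularized Hessians. It fits a function to prescribed derivatives along the iterates, as in the examples of Cartis, Gould, and Toint [3]. Theorem 4.10 uses the standard descent argument for function values [2], which Scott et al. [14] develop for a fixed preconditioner.

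## 4. Theory

### 4.1. Assumptions

**Assumption 4.1 (Convexity and smoothness).** Each $f_i$ is convex and twice differentiable with Lipschitz gradient, and $f$ has a minimizer $w_\star$.

**Assumption 4.2 (Strong convexity).** There is $\mu>0$ such that $H(w)\succeq\mu I$ for all $w$.

These are the hypotheses used in [4], where convexity of each $f_i$ enters through the proof of Proposition 4.10. We also use the same constants. The quadratic regularity constants satisfy, for all $w,z,i$,
$$\gamma_\ell H(z)\preceq H(w)\preceq\gamma_uH^\rho(z),\qquad H_i(w)\preceq\gamma_{\max}H_i^\rho(z). \tag{4.1}$$
By Taylor's theorem, these inequalities are equivalent to the function value inequalities in [4, Definition 4.3]. The constant $\gamma_\ell>0$ is used only under Assumption 4.2.

The number $\tau\ge1$ bounds the $\rho$-dissimilarity: $H_i^\rho(z)\preceq\tau H^\rho(z)$ for all $i$ and every $z$ at which a preconditioner is built. Finally, fix $\zeta\in(0,1)$ and set
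$$\beta=\frac{n-b_g}{b_g(n-1)},\qquad \sigma^2=\frac\beta n\sum_{i=1}^n\|g_i(w_\star)\|^2,$$
$$\mathcal L_P=(1+\zeta)\big[(1-\beta)\gamma_u+\beta\tau\gamma_{\max}\big],\qquad \hat\gamma=\frac{(1-\zeta)\gamma_\ell}{1+\rho/\mu}.$$

### 4.2. Quality of the preconditioner

**Definition 4.3 (Good preconditioner).** A preconditioner $P$ built at $z$ is *good* if
$$\frac{1-\zeta}{1+\rho/\mu}\,P\preceq H(z)\preceq(1+\zeta)P. \tag{4.2}$$
Without Assumption 4.2, only the right inequality is required. Let $\mathcal E_t$ be the event that all preconditioners built in stages $1,\dots,t$ are good, with $\mathcal E_0$ the sure event.

Thus $\mathcal E_s$ is the event on which [4, Theorem 4.15] conditions. Since $\rho I\preceq P$, a good preconditioner satisfies $H^\rho(z)\preceq2(1+\zeta)P$. Hence, at every $w$,
$$\hat\gamma P\preceq H(w)\preceq L_1P,\qquad H_i(w)\preceq L_2P, \tag{4.3}$$
where $L_1=2(1+\zeta)\gamma_u$ and $L_2=2(1+\zeta)\tau\gamma_{\max}$, and the lower bound applies under Assumption 4.2. Note that $(1-\beta)L_1+\beta L_2=2\mathcal L_P$.

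**Proposition 4.4 (A preconditioner is usually good).** *Fix $z$ and $\delta\in(0,1)$, and let $d=\max\{1,d_{\rm eff}^\rho(H(z))\}$. If*
$$b_h\ge\min\Big\{n,\ \frac{64\tau}{\zeta^2}\log\frac{4d}\delta\Big\},\qquad r\ge\min\Big\{p,\ 16\,d_{\rm eff}^{\zeta\rho}(H_S)+4\log\frac2\delta+1\Big\}, \tag{4.4}$$
*then $P$ is good with probability at least $1-\delta$.*

The proof is in Appendix A.1.

**Assumption 4.5 (Preconditioner hyperparameters).** Every preconditioner is built according to (4.4) with $\delta\le1/(20J)$, where $J$ is the largest number of preconditioners built in one stage.

A stagewise schedule has $J=1$. The sizes in [4, Assumption 4.11] then suffice, for a suitable choice of their unspecified absolute constants, and their dependence on $sm/u$ can be dropped. We use Assumption 4.5 only through its consequence
$$\mathbb P(\mathcal E_t)\ge\tfrac{19}{20}\,\mathbb P(\mathcal E_{t-1}). \tag{4.5}$$

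### 4.3. Controlling the second moment of the stochastic gradient

**Lemma 4.6 (Second moment).** *Under Assumption 4.1, for every good $P$ and every $w$,*
$$\mathbb E_B\|g_B(w)\|_{P^{-1}}^2\le4\mathcal L_PD(w)+\frac{2\sigma^2}\rho .$$

*Proof.* The batch contains a given index with probability $b_g/n$, and two given indices with probability $b_g(b_g-1)/(n(n-1))$. Expanding the square therefore gives
$$\mathbb E_B\|g_B(w)\|_{P^{-1}}^2=(1-\beta)\|g(w)\|_{P^{-1}}^2+\frac\beta n\sum_i\|g_i(w)\|_{P^{-1}}^2. \tag{4.6}$$
Put $x=w-w_\star$, $A_i=\int_0^1H_i(w_\star+\theta x)\,d\theta$, and $A=\frac1n\sum_iA_i$. Then
$$g_i(w)=A_ix+g_i(w_\star),\qquad g(w)=Ax,\qquad D(w)=x^TAx .$$
If $0\preceq M\preceq cP$, then $MP^{-1}M\preceq cM$, because every eigenvalue $y$ of $P^{-1/2}MP^{-1/2}$ satisfies $y^2\le cy$. By (4.3), this applies to $A$ with $c=L_1$ and to $A_i$ with $c=L_2$. Using also $P\succeq\rho I$, we bound (4.6) by
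$$(1-\beta)L_1\,x^TAx+\frac{2\beta}n\sum_i\Big(L_2\,x^TA_ix+\frac{\|g_i(w_\star)\|^2}\rho\Big)\le4\mathcal L_PD(w)+\frac{2\sigma^2}\rho.\qquad\square$$

### 4.4. Convergence of SketchySGD

When $\sigma=0$, the second entry in each minimum below is read as $+\infty$.

#### 4.4.1. Convex $f$

**Theorem 4.7 (Convex convergence).** *Under Assumption 4.1, run one stage from $w_0\ne w_\star$ with a fixed good preconditioner $P$. Let $R=\|w_0-w_\star\|_P$ and*
$$\eta=\min\Big\{\frac1{4\mathcal L_P},\sqrt{\frac{\rho R^2}{2\sigma^2m}}\Big\}.$$
*Then*
$$\mathbb E\big[\Delta(\hat w^{(1)})\mid P\big]\le\frac{8\mathcal L_PR^2}m+\sqrt{\frac2\rho}\,\frac{\sigma R}{\sqrt m}.$$

**Discussion.** The bound in [4, Theorem 4.13] has $\sqrt{2\rho}$ in place of $\sqrt{2/\rho}$, which we take to be a misprint. Multiplying all $f_i$ and $\rho$ by $c$ leaves the iterates unchanged and multiplies each term above by $c$, whereas the printed term is multiplied by $c^2$.

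#### 4.4.2. Strongly convex $f$

**Theorem 4.8 (Strongly convex convergence).** *Let Assumptions 4.1, 4.2, and 4.5 hold, and let $\epsilon>0$. Run SketchySGD with a stagewise schedule and*
$$\eta=\min\Big\{\frac1{4\mathcal L_P},\frac{\epsilon\rho}{8\sigma^2}\Big\},\qquad m\ge\frac{16}{\hat\gamma}\Big(\mathcal L_P+\frac{2\sigma^2}{\epsilon\rho}\Big),\qquad s\ge2\log\frac{2\Delta(\hat w^{(0)})}\epsilon. \tag{4.7}$$
*Then $\mathbb E[\Delta(\hat w^{(s)})\mid\mathcal E_s]\le\epsilon$.*

**Discussion.** The values in (4.7) are those chosen in [4, Theorem 4.15] and its proof. The product of the bounds on $m$ and $s$ is the iteration count stated there,
$$\frac{32}{(1-\zeta)\gamma_\ell}\Big(\mathcal L_P+\frac{2\sigma^2}{\epsilon\rho}\Big)\Big(1+\frac\rho\mu\Big)\log\frac{2\Delta(\hat w^{(0)})}\epsilon .$$
The restriction $\mu\le\rho\le L_{\max}$ in [4], where $L_{\max}$ is the largest smoothness constant of the $f_i$, is not needed.

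Setting $\sigma=0$ gives linear convergence under interpolation. For quadratic $f_i$ and $b_g\ge\tau$, one may take $\gamma_\ell=\gamma_u=\gamma_{\max}=1$, so that $\mathcal L_P\le4$. This gives the least-squares rate of [4, Corollary 4.17].

### 4.5. What happens under updates inside a stage?

The stagewise hypothesis cannot be deleted from Theorem 4.8.

**Proposition 4.9 (Failure for every finite update frequency).** *For every finite $u\ge1$ and every $C>0$, there is an instance with $p=2$ and $n=4$ that has the following properties.*

1. *Assumptions 4.1, 4.2, and 4.5 hold, and $\mu\le\rho\le L_{\max}$.*
2. *Every preconditioner equals $H(z)+\rho I$, so $\mathbb P(\mathcal E_s)=1$.*
3. *With update frequency $u$, the learning rate in (4.7), and the least integers $m,s$ allowed there, $\mathbb E\,\Delta(\hat w^{(s)})\ge C\epsilon$.*

The first stage of the same example also violates the convex bound. In the strongly convex case, a smaller learning rate restores the conclusion.

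**Theorem 4.10 (Arbitrary schedules).** *Let $\kappa=L_1/\hat\gamma$. Theorem 4.8 holds for every update schedule if, in (4.7), $\eta$ is divided by $\kappa$ and the lower bound on $m$ is multiplied by $\kappa$.*

The proofs are in Appendices A.2 and A.3.

### 4.6. Proofs of Theorems 4.7 and 4.8

Condition on the starting point $w_0$ of a stage and on its preconditioner $P$, assumed good. Write $x_k=w_k-w_\star$ and $R=\|x_0\|_P$, and let $\mathbb E_k$ denote expectation over $B_k$. By Lemma 4.6,
$$\begin{aligned}\mathbb E_k\|x_{k+1}\|_P^2&=\|x_k\|_P^2-2\eta D(w_k)+\eta^2\,\mathbb E_k\|g_{B_k}(w_k)\|_{P^{-1}}^2\\&\le\|x_k\|_P^2-2\eta(1-2\eta\mathcal L_P)D(w_k)+2\eta^2\sigma^2/\rho .\end{aligned}$$
In both theorems $1-2\eta\mathcal L_P\ge\frac12$. Take expectations, sum over $k$, and use $D\ge\Delta$ and Jensen's inequality. The output $\hat w$ of the stage satisfies
$$\mathbb E\,\Delta(\hat w)\le\frac1{1-2\eta\mathcal L_P}\Big(\frac{R^2}{2\eta m}+\frac{\eta\sigma^2}\rho\Big). \tag{4.8}$$

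**Convex case.** The choice of $\eta$ gives $\eta\sigma^2/\rho\le R^2/(2\eta m)$. Hence the right side of (4.8) is at most
$$\frac{R^2}m\Big(\frac1\eta+\frac{2\mathcal L_P}{1-2\eta\mathcal L_P}\Big)\le\frac{R^2}m\Big(8\mathcal L_P+\sqrt{\frac{2\sigma^2m}{\rho R^2}}\Big).\qquad\square$$

**Strongly convex case.** By (4.3), $R^2\le2\Delta(w_0)/\hat\gamma$. By (4.7), $\eta m\ge4/\hat\gamma$ and $\eta\sigma^2/\rho\le\epsilon/8$. So the right side of (4.8) is at most $\Delta(w_0)/2+\epsilon/4$.

The event $\mathcal E_t$ is determined without the gradient batches of stage $t$, and $\mathcal E_t\subseteq\mathcal E_{t-1}$. Therefore
$$\mathbb E\big[\mathbf 1_{\mathcal E_t}\Delta(\hat w^{(t)})\big]\le\mathbb E\Big[\mathbf 1_{\mathcal E_{t-1}}\Big(\tfrac12\Delta(\hat w^{(t-1)})+\tfrac\epsilon4\Big)\Big]. \tag{4.9}$$
Let $a_t=\mathbb E[\Delta(\hat w^{(t)})\mid\mathcal E_t]$. Together, (4.5) and (4.9) give $a_t\le\frac{10}{19}a_{t-1}+\frac5{19}\epsilon$. Since $a_0\le\frac\epsilon2e^{s/2}$, $s\ge1$, and $10\sqrt e/19<8/9$,
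$$a_s\le\Big(\frac{10\sqrt e}{19}\Big)^s\frac\epsilon2+\frac59\epsilon\le\epsilon.\qquad\square$$

## 5. Conclusion

With a preconditioner that is fixed within stages, the convergence theorem for SketchySGD follows from one direct second moment computation and the usual telescoping sum. Under updates inside a stage the original guarantee can fail, and it is recovered at the cost of the factor $\kappa$. We do not determine the smallest possible factor, and we give no guarantee for merely convex objectives under such updates.

## Appendix A. Deferred proofs

### A.1. Proof of Proposition 4.4

We use three standard facts.

* **Sampling without replacement** ([10, Theorem 4], and [8] for matrices). The expectation of a convex function of a sample sum is no larger without replacement than with replacement.
* **Matrix cumulants** [16, Lemma 3.4]. Independent bounded symmetric random matrices $X_j$ satisfy $\mathbb E\operatorname{tr}\exp(\sum_jX_j)\le\operatorname{tr}\exp(\sum_j\log\mathbb Ee^{X_j})$.
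* **Escape theorem** [6]. Let $T$ be a nonempty closed subset of the unit sphere, and let $\omega(T)=\mathbb E\max_{y\in T}\langle y,v\rangle$ for a standard Gaussian vector $v$. If $a>0$ and $\sqrt{r-1}\ge\omega(T)+a$, then $\ker\Omega^T$ meets $T$ with probability at most $e^{-a^2/2}$.

Evaluate all Hessians at $z$ and put $\chi=\zeta/4$. We show that each of
$$(1-\chi)H^\rho\preceq H_S^\rho\preceq(1+\chi)H^\rho,\qquad 0\preceq H_S-\hat H_S\preceq\chi\rho I \tag{A.1}$$
fails with probability at most $\delta/2$. Together they give $(1-2\chi)H^\rho\preceq P\preceq(1+\chi)H^\rho$, and hence $(1-\zeta)P\preceq H^\rho\preceq(1+\zeta)P$. This implies (4.2), because $H\preceq H^\rho$ and, under Assumption 4.2, $H^\rho\preceq(1+\rho/\mu)H$.

**Subsampling.** The case $b_h=n$ is trivial. Otherwise, let $Z_i=(H^\rho)^{-1/2}H_i(H^\rho)^{-1/2}$, let $M$ be the mean of the $Z_i$, and set $X_i=Z_i-M$ and $Y=\sum_{i\in S}X_i$. Then $0\preceq Z_i\preceq\tau I$, $0\preceq M\preceq I$, and $\operatorname{tr}M\le d$. For a uniform index $i$, it follows that $\|X_i\|\le\tau$ and $\mathbb EX_i^2\preceq\tau M$.

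Set $\theta=\chi/(2\tau)$ and $c=b_h\theta^2\tau\ge\log(4d/\delta)$. The inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives
$$\log\mathbb Ee^{\pm\theta X_i}\preceq\mathbb Ee^{\pm\theta X_i}-I\preceq\theta^2\tau M .$$
The trace exponential is convex and monotone, so the first two facts yield
$$\mathbb E\operatorname{tr}(\cosh\theta Y-I)\le\operatorname{tr}(e^{cM}-I)\le d(e^c-1).$$
Since $\theta b_h\chi=2c$ and $e^c\ge2$, Markov's inequality gives
$$\mathbb P(\|Y\|\ge b_h\chi)\le\frac{d(e^c-1)}{\cosh2c-1}\le2de^{-c}\le\frac\delta2 .$$
This proves the first part of (A.1).

**Nyström approximation.** The case $r\ge p$ is trivial. Otherwise, condition on $S$ and write $A=H_S$ and $\nu=\chi\rho$. The residual is
$$N=A-\hat H_S=A^{1/2}(I-\Pi)A^{1/2},$$
where $\Pi$ is the orthogonal projector onto the range of $A^{1/2}\Omega$. Thus $0\preceq N\preceq A$ and $N\Omega=0$. If $\|N\|>\nu$, a top unit eigenvector of $N$ lies in $\ker\Omega^T$ and in
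$$T=\{y:\|y\|=1,\ \nu yy^T\preceq A\}.$$
We may therefore assume that $T$ is nonempty. Let $G=A(A+\nu I)^{-1}$, so that $G^2+\nu^{-1}A(I-G)^2=G$. For $y\in T$ and any $v$,
$$\langle y,v\rangle\le\|Gv\|+\nu^{-1/2}\|(I-G)v\|_A\le\sqrt2\,\|v\|_G .$$
Hence $\omega(T)^2\le2\operatorname{tr}G\le8d_{\rm eff}^{\zeta\rho}(A)$. With $a^2=2\log(2/\delta)$, condition (4.4) gives $r-1\ge2\omega(T)^2+2a^2\ge(\omega(T)+a)^2$. The escape theorem proves the second part of (A.1). $\square$

### A.2. Proof of Proposition 4.9

In the example, each preconditioner is large along the direction to the minimizer and small across it. It damps the pull toward the minimizer far more than it damps the sideways noise.

**Parameters.** Let $K\ge2$ be a multiple of $u$, and let $\sigma\ge K$ be an integer to be chosen large. Take $\rho=\epsilon=1$, $\zeta=\frac12$, $b_g=1$, $b_h=4$, $r=2$, and
$$\lambda=K+1,\qquad\eta=\frac1{8\sigma^2},\qquad m=192K(K+2\sigma^2).$$
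Then $48K\le\eta m\le72K$. Choose $\hat w^{(0)}$ with squared norm $\eta m/(4\lambda)\in[6,18]$. Under either convention of Section 2, each stage begins with an update, since $u$ divides $m$, and consecutive updates are at most $u$ steps apart.

**An auxiliary process.** Put $Q(z)=2I+(K-1)zz^T/\|z\|^2$ for $z\ne0$, and $Q(0)=2I$. Run $\lceil2\log(18K)\rceil$ stages, averaging as in (1.1), with steps
$$w_{k+1}=w_k-\eta Q_k^{-1}(w_k+\xi_k),\qquad Q_k=Q(z_k). \tag{A.2}$$
Here $z_k$ is the iterate at the latest update, and the $\xi_k$ are independent and uniform on $\{(\pm\sigma,0),(0,\pm\sigma)\}$. This process can reach only finitely many points. Let $\mathcal R$ be the set of their nonzero norms.

**The objective.** Choose disjoint closed intervals in $(0,\infty)$ centered at the points of $\mathcal R$. Define $\phi$ by $\phi(0)=\phi'(0)=0$ and a continuous second derivative with range $[\frac12,K]$ such that:

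* $\phi''=1$ outside the intervals;
* $\phi''=K$ on $\mathcal R$;
* $\phi''$ has mean $1$ on each half of each interval.

A narrow spike at each center, with a compensating dip on either side, achieves this. In particular, $\phi'(a)=a$ for $a\in\mathcal R$.

Let $f(w)=\phi(\|w\|)$, and let the four components be $f(w)+\langle\xi,w\rangle$, one for each value of $\xi$. At radius $a>0$, the Hessian has radial eigenvalue $\phi''(a)$ and tangential eigenvalue $\phi'(a)/a$. Both lie in $[\frac12,K]$, and $f(w)=\|w\|^2/2$ near the origin.

At every reachable point, $g(w)=w$ and $H(w)+I=Q(w)$. Subsampling and sketching are exact. By induction, SketchySGD on this objective is the process (A.2).

The constants of the problem are
$$\mu=\tfrac12,\quad L_{\max}=K,\quad\gamma_\ell=\tfrac1{2K},\quad\gamma_u=\gamma_{\max}=\tfrac{2K}3,\quad\tau=1 .$$
Comparing points on one ray shows that they are sharp. They give $\mathcal L_P=K$ and $\hat\gamma=1/(12K)$, and the noise parameter of Section 4.1 is $\sigma^2$. So $\eta$ and $m$ are exactly the values in (4.7). Since $\frac32\le\Delta(\hat w^{(0)})\le9K$, the prescribed number of stages is at most $\lceil2\log(18K)\rceil$.

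**A lower bound for every stage.** Let $q=1-\eta/\lambda$. From (A.2), $\|w_{k+1}\|\le q\|w_k\|+\eta\sigma$. Hence all iterates and averages stay in the ball of radius $\lambda\sigma$, and each step has length at most $\eta\lambda\sigma$. Since $Q(z)^{-1}z=z/\lambda$,
$$w_{k+1}=qw_k-\eta Q_k^{-1}\xi_k-e_k,\qquad e_k=\eta(Q_k^{-1}-\lambda^{-1}I)(w_k-z_k),$$
with $\|e_k\|\le u\eta^2\lambda\sigma$. Unrolling and averaging gives
$$\hat w=\alpha w_0-\eta\sum_{k<m}c_kQ_k^{-1}\xi_k-\sum_{k<m}c_ke_k, \tag{A.3}$$
where
$$\alpha=\frac1m\sum_{k<m}q^k\le\frac\lambda{\eta m}\le\frac1{24},\qquad c_k=\frac{1-q^{m-1-k}}{m(1-q)}\ge0,\qquad\sum_{k<m}c_k=\frac{(1-\alpha)\lambda}\eta .$$

Given the past, $Q_k^{-1}\xi_k$ has mean zero and second moment $\frac{\sigma^2}2\operatorname{tr}Q_k^{-2}\ge\sigma^2/8$. By orthogonality, Cauchy–Schwarz, and $m\le576K\sigma^2$,
$$\mathbb E\Big\|\alpha w_0-\eta\sum_kc_kQ_k^{-1}\xi_k\Big\|^2\ge\frac{\eta^2\sigma^2}8\sum_kc_k^2\ge\frac{(1-\alpha)^2\lambda^2\sigma^2}{8m}\ge\frac K{72^2}.$$
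The last sum in (A.3) has norm at most $u\lambda^2/(8\sigma)$. For large $\sigma$, the triangle inequality in $L^2$ therefore gives $\mathbb E\|\hat w\|^2\ge K/100^2$. As $\Delta(w)\ge\|w\|^2/4$, the output of every stage satisfies
$$\mathbb E\,\Delta(\hat w)\ge K/40000 .$$
Taking $K\ge40000\,C$ completes the proof. $\square$

In the first stage, $R^2=\|\hat w^{(0)}\|_{P_0}^2=\eta m/4$. The learning rate of Theorem 4.7 thus equals $\eta$, and its bound is $2K\eta+\frac14\le\frac12$. For $K>20000$, the example violates this bound too. Since $\rho=1$, it also violates the bound as printed in [4].

### A.3. Proof of Theorem 4.10

We replace the squared distance by $V=2\Delta/\hat\gamma$, which does not depend on the preconditioner. Suppose $P_k$ is good. In the notation of Lemma 4.6, $A\succeq\hat\gamma P_k$, so the same eigenvalue argument gives $\|g(w_k)\|_{P_k^{-1}}^2\ge\hat\gamma D(w_k)$. Taylor's theorem, (4.3), and Lemma 4.6 now yield
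$$\begin{aligned}\mathbb E_kV(w_{k+1})&\le V(w_k)-2\eta D(w_k)+\kappa\eta^2\big(4\mathcal L_PD(w_k)+2\sigma^2/\rho\big)\\&\le V(w_k)-\eta\Delta(w_k)+\eta\epsilon/4 .\end{aligned}$$

In stage $t$, let $I_k$ be the indicator that every preconditioner of the run, up to and including $P_k$, is good. It is determined without $B_k$, and
$$\mathbf 1_{\mathcal E_{t-1}}\ge I_0\ge\dots\ge I_{m-1}=\mathbf 1_{\mathcal E_t}.$$
Multiply the one-step bound by $I_k$, take expectations, and sum. Because $V\ge0$ and the $I_k$ are nonincreasing,
$$\eta\sum_{k<m}\mathbb E[I_k\Delta(w_k)]\le\mathbb E\big[I_0\big(V(w_0)+m\eta\epsilon/4\big)\big].$$
Jensen's inequality and $\eta m\ge4/\hat\gamma$ give (4.9). The rest of the proof of Theorem 4.8 applies unchanged. $\square$
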